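# Enumeration Is Conditionally Optimal at Every Depth for Non-Negative Sparse Approximation

Claude

*Autonomous unpublished manuscript*

In this article we study how much of a signal can be explained, in a given amount of time, by a sparse nonnegative reconstruction that never exceeds it. If the signal is a nonnegative combination of $k$ out of $n$ atoms, trying all $n^j$ sets of $j$ atoms explains a fraction $j/k$ of its $\ell_1$ norm. We show that for every $j$, every $\delta\in(0,1)$ and all sufficiently large $k$, explaining a fraction $(j+\delta)/k$ is impossible in time $n^{j+1-\delta}$ times a polynomial in the signal length. The assumption is that no $\epsilon>0$ allows Max-$d$-SAT on $N$ variables to be solved in randomized time $2^{(1-\epsilon)N}$ for every $d$. The bound holds for noiseless signals and 0/1 dictionaries. If the signal may contain an arbitrarily small residual, we prove the same bound for every $k>j$ and any fixed number of output atoms, assuming the corresponding hypothesis for CNF formulas of unrestricted width.

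## I. INTRODUCTION

Non-negative sparse approximation (NNSA), as formulated in [1], starts from a nonnegative dictionary $D$ with $m$ rows and $n$ columns, called atoms, and a nonnegative signal $\mathbf y$. The goal is a vector $\mathbf x\ge0$ with at most $k$ nonzero entries that satisfies $D\mathbf x\le\mathbf y$ and leaves the smallest residual. Because the $\ell_1$ norm is additive on nonnegative vectors, the $j$ largest components of a $k$-component mixture account for at least $j/k$ of it. This additivity underlies the breadth-first branch and bound algorithm of [1], whose $j$th stage examines sets of $j$ atoms.

That article also proves that the exact problem is W[1]-hard, and offers this as evidence that enumeration is hard to avoid. Such a result says nothing about partial explanations. It is consistent with a quadratic-time algorithm that always explains 99% of the signal. We show that, under hypotheses on satisfiability, each stage of the enumeration is essentially optimal: improving on the fraction guaranteed by stage $j$ costs as much as running stage $j+1$.

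Earlier work approaches this question from several sides. If the reconstruction may exceed the signal, Bhaskara, Suresh and Zadimoghaddam [2] obtain relative error $\epsilon$ in polynomial time with $O(k/\epsilon^3)$ atoms. Lower bounds for unconstrained sparse regression appear in [3], [4]. Nemhauser and Wolsey [5] proved that partial enumeration combined with a greedy step is optimal for submodular maximization, but in an oracle model. Chalermsook et al. [6] showed under Gap-ETH that several problems are "inherently enumerative", with exponents determined up to a constant factor. Gap results for exact cover [7], [8] also leave at least a constant factor in the exponent.

The closest result with an exact exponent is the lower bound of Karthik, Laekhanukit and Manurangsi [9] for approximating set cover; see [10], [11] for recent improvements of the gap. After complementing the sets, the case $k=j+1$ of our Theorem II.3 is a statement of that kind. What we add is that the exponent remains $j+1$ however large $k$ is, and that for large $k$ it does so even when the signal has an exact representation. To our knowledge neither was known.

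Our theorems are unconditional reductions from dense satisfiability problems. We use neither the Exponential Time Hypothesis nor its bounded-width strong form, from which recent work has moved away [12], [13].

Section II describes the algorithm and states the matching lower bounds. Section III develops the basic construction and treats signals with a small residual. Section IV treats noiseless signals, which is the main difficulty. Section V concludes.

## NOTATION

Vectors are set in boldface, and inequalities between them hold elementwise. $\|\mathbf x\|_0$ is the number of nonzero entries of $\mathbf x$, and $\mathbf 1$ is the all-ones vector. We write $[k]=\{1,\dots,k\}$. Both $\log$ and the entropy $H$ are in base 2. Formulas have $N$ variables and $M$ distinct clauses. Algorithms may be randomized with bounded error.

## II. THE ALGORITHM

**Definition 1.** Given $D\ge0$ and a nonzero $\mathbf y\ge0$, a vector $\mathbf x$ is *feasible* if $\mathbf x\ge0$ and $D\mathbf x\le\mathbf y$. The fraction it *explains* is
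$$\mathrm{val}(\mathbf x)=\frac{\|D\mathbf x\|_1}{\|\mathbf y\|_1}=1-\frac{\|\mathbf y-D\mathbf x\|_1}{\|\mathbf y\|_1}.$$
$\mathrm{OPT}_k$ is the largest fraction explained by a feasible $\mathbf x$ with $\|\mathbf x\|_0\le k$.

The algorithm we consider is the search of [1], stopped at depth $j$ and run without pruning.

**Algorithm 1.** Enumeration to depth $j$.

1. For each set of at most $j$ atoms, maximize $\|D\mathbf x\|_1$ over the feasible $\mathbf x$ supported on that set. This is a linear program.
2. Return the best vector found.

### A. Proof Of The Guarantee

**Theorem II.1.** *For $j\le k$, Algorithm 1 solves $O(n^j)$ linear programs with $m$ rows and at most $j$ variables, and explains at least $(j/k)\,\mathrm{OPT}_k$.*

*Proof.* For an optimal $k$-sparse vector we have $\|D\mathbf x\|_1=\sum_i x_i\|\mathbf d_i\|_1$. Keep the $j$ largest terms and set the other coefficients to zero. The result is feasible and retains at least $j/k$ of the sum. ∎

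### B. Optimality Of The Time Complexity

Our main result concerns noiseless signals.

**Theorem II.2.** *Fix integers $j,d\ge1$ and $\delta\in(0,1)$. There is a $k_0$ such that the following holds for every $k\ge k_0$, with $h=\lfloor k^{1+(1-\delta)/j}\rfloor$. Suppose that an algorithm, given $D\in\{0,1\}^{m\times n}$ and $\mathbf y=j\mathbf 1$, distinguishes between the cases*

- *$\mathbf y$ is the sum of $k$ columns of $D$, and*
- *$\mathrm{OPT}_h<(j+\delta)/k$*

*in time $O(n^\alpha m^c)$, where $1\le\alpha\le j+1$ and $c\ge1$. Then Max-$d$-SAT can be solved exactly in randomized time $O(2^{(\alpha+\delta)N/(j+1)})$.*

When a small residual is permitted, the restrictions on $k$ and $h$ disappear.

**Theorem II.3.** *Fix integers $1\le j<k\le h$ and $\delta,\eta\in(0,1)$. Suppose that an algorithm, given $D\in\{0,1\}^{m\times n}$ and $\mathbf y=j\mathbf 1$, distinguishes $\mathrm{OPT}_k\ge1-\eta$ from $\mathrm{OPT}_h<(j+\delta)/k$ in time $O(n^\alpha m^c)$, where $1\le\alpha\le j+1$ and $c\ge1$. Then CNF-SAT, with clauses of any width, can be solved in time $2^{(\alpha+\delta)N/(j+1)}M^{O(1)}$.*

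These reductions become lower bounds under the following hypotheses. The first is implied by the Max-3-SAT hypothesis discussed in [14]. The second is known as CNF-SETH.

**Hypothesis 1.** For every $\epsilon>0$ there is a $d$ such that Max-$d$-SAT has no $O(2^{(1-\epsilon)N})$-time algorithm.

**Hypothesis 2.** For no $\epsilon>0$ does CNF-SAT have a $2^{(1-\epsilon)N}M^{O(1)}$-time algorithm.

**Corollary II.4.** *Fix $j\ge1$ and $\delta\in(0,1)$.*

*(a) Under Hypothesis 1, for all sufficiently large $k$, no $n^{j+1-\delta}m^{O(1)}$-time algorithm explains a fraction $(j+\delta)/k$ of every signal with $\mathrm{OPT}_k=1$, even using $k^{1+(1-\delta)/j}$ atoms.*

*(b) Under Hypothesis 2, for all fixed $h\ge k>j$ and $\eta\in(0,1)$, no $n^{j+1-\delta}m^{O(1)}$-time algorithm explains a fraction $(j+\delta)/k$ of every signal with $\mathrm{OPT}_k\ge1-\eta$, even using $h$ atoms.*

*Proof.* Run such an algorithm with a time limit, round its coefficients down to a sufficiently fine constant precision, and check the result. This solves the distinguishing problem with $\delta/2$ in place of $\delta$. The theorems, with $\alpha=j+1-\delta$, then give the exponent $(1-\frac{\delta}{2(j+1)})N$. This contradicts Hypothesis 2 in case (b). In case (a) the saving does not depend on $d$, so we take $d$ from Hypothesis 1 and then $k\ge k_0$. ∎

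## III. BOUNDS FOR SIGNALS WITH A SMALL RESIDUAL

From here on $r=j+1$ and $\epsilon=\delta/(4r)$. We disperse a truth assignment into shares of about $N/r$ bits, any $r$ of which determine it, as in Rabin's information dispersal [15]. The shares are the atoms. Each row of the dictionary certifies that some collection of shares contains no $r$ shares of a solution.

All parameters other than $N$ and $M$ are fixed before $N$ grows. We add a constant number of dummy variables whenever divisibility is needed.

### A. Shares

Let $\Delta\ge1$ be an integer, chosen later. Let $\ell$ be the least power of two with $\ell\ge\Delta k^{1/\Delta}$, and put
$$A=r\Delta^{r-1},\qquad B=\lceil\epsilon^{-1}\log(3A)\rceil,\qquad L=N/(r\ell B).$$

**Lemma III.1.** *There are integer $\ell\times r\ell$ matrices $G_1,\dots,G_k$, with absolute row sums at most $A$, such that any $r$ of them stack to an invertible matrix.*

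*Proof.* Since $\ell$ is a power of two, $\mathbb Q[\omega]/(\omega^\ell+1)$ is a field. As $\binom\ell\Delta\ge k$, it contains distinct elements $\nu_1,\dots,\nu_k$ that are each a sum of $\Delta$ of the basis monomials $1,\dots,\omega^{\ell-1}$. Let $G_t$ be the matrix of the map $(u_0,\dots,u_{r-1})\mapsto\sum_i\nu_t^iu_i$ in this basis. Multiplication by a monomial is a signed permutation, so the row sums are at most $\sum_{i<r}\Delta^i\le A$. Invertibility follows from the Vandermonde determinant. ∎

Fix a number $K$ of *positions*, with $r\le K\le k$.

**Definition 2.** A *digit matrix* is an $r\ell\times L$ matrix with entries in $\{0,\dots,2^B-1\}$. Its $N$ bits encode an assignment. A *share* is a pair $(t,W)$, where $t\in[K]$ and $W$ is an integer $\ell\times L$ matrix with entries of absolute value at most $A2^B$. The *candidate* of $r$ shares $(t,W_t)$ at distinct positions is the unique rational matrix $X$ with $G_tX=W_t$ for all of them. The candidates of a set of shares are those of its $r$-subsets with distinct positions.

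A digit matrix $X$ has the $K$ shares $(t,G_tX)$, and it is the candidate of any $r$ of them. The total number of shares is at most
$$K(3A2^B)^{\ell L}\le K\,2^{(1+\epsilon)N/r}.\tag{1}$$

Put $\Gamma=r\ell(A2^B)^{r\ell+1}$ and fix a prime $p$ with $2\Gamma^2<p\le4\Gamma^2$. Every minor of a stacked matrix is at most $A^{r\ell}$ in absolute value. By Cramer's rule, the entries of candidates have numerator and denominator at most $\Gamma$ in absolute value. Hence the stacked matrices remain invertible modulo $p$, and distinct candidates remain distinct modulo $p$. Note also that $p^L\ge2^N$.

### B. Tests And Certificates

A *probe* is a map $W\mapsto W\mathbf a$, where $\mathbf a\in\{0,1\}^L$ has a bounded number of ones, or a map $W\mapsto W\mathbf a\bmod p$, where $\mathbf a\in\mathbb F_p^L$. Probes apply both to shares and to candidates. On shares, a probe has a bounded number of possible answers.

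Since $(G_tX)\mathbf a=G_t(X\mathbf a)$, the answer on a candidate determines the answers on its shares. Conversely, the answers on $r$ shares at distinct positions determine the answer on their candidate.

Let $\zeta>0$ be a constant, chosen last. A *test* is a polynomial-time predicate of the answers of a candidate to at most $\zeta N$ probes. A *batch* is a set of $(M+N)^{O(1)}$ tests. It *accepts* the candidates that pass all of them.

**Definition 3.** Let $\mathcal T$ be a set of at most $h^r$ tests from a batch. The *label* of a share consists of its position and its answers to the probes read by $\mathcal T$. A *certificate* for the batch is such a set $\mathcal T$ together with a set $\Lambda$ of at most $h$ labels, with the property that any $r$ labels in $\Lambda$ at distinct positions determine answers that fail a test in $\mathcal T$. The certificate *contains* the shares whose labels lie in $\Lambda$.

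**Lemma III.2.**

*(a) If a batch accepts a digit matrix $X$, each of its certificates contains at most $j$ shares of $X$.*

*(b) If a batch accepts no candidate of a set $S$ of at most $h$ shares, one of its certificates contains all of $S$.*

*(c) A batch has $2^{O(\zeta N)}(M+N)^{O(1)}$ certificates, where the constant in $O(\zeta N)$ does not depend on $\zeta$.*

*Proof.* For (a), any $r$ shares of $X$ determine the answers of $X$, and these pass every test. For (b), choose one failed test for each of the at most $h^r$ candidates of $S$, and let $\Lambda$ be the set of labels of $S$. For (c), there are polynomially many sets $\mathcal T$. Each reads at most $h^r\zeta N$ probes, so it has $2^{O(\zeta N)}$ labels, of which we choose at most $h$. ∎

Given a constant number of batches and a constant $\eta>0$, we form a 0/1 dictionary with one atom per share and two kinds of rows.

- Each certificate of each batch gives a *certificate row*, the indicator of the shares it contains. Let $m_0$ be the number of these rows.
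- Each $t\in[K]$ gives a *window row*, the indicator of the shares at positions $t,\dots,t+j-1$ modulo $K$. Each window row is repeated $R=\lceil(m_0+1)/\eta\rceil$ times.

The signal is $\mathbf y=j\mathbf 1$. The $K$ shares of a digit matrix sum to exactly $j$ in every window row.

Write $|\mathbf x|$ for the total coefficient that $\mathbf x$ places on shares. Each share lies in $jR$ window rows, so every feasible $\mathbf x$ satisfies
$$\mathrm{val}(\mathbf x)\le\frac{jR|\mathbf x|+jm_0}{j(RK+m_0)}\le\frac{|\mathbf x|+\eta}{K}.\tag{2}$$
This remains true if we add atoms that vanish on the window rows.

By Lemma III.2(c), we can choose $\zeta$ so that $m^c\le2^{\epsilon N}(M+N)^{O(1)}$. As long as $n=O(2^{(1+\epsilon)N/r})$, building the dictionary and running an $O(n^\alpha m^c)$-time algorithm on it then costs
$$2^{(\alpha/r+2\epsilon)N}(M+N)^{O(1)}.\tag{3}$$

### C. Proof Of Theorem II.3

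We first shorten the clauses by Schuler's branching [16]. If a clause has more than $\lfloor\zeta N\rfloor$ literals, either replace it by its first $\lfloor\zeta N\rfloor$ literals or set all of these to false. Along any branch, the first choice occurs at most $M$ times and the second $O(1/\zeta)$ times. We obtain $(M+N)^{O(1)}$ formulas of width at most $\zeta N$, one of which is satisfiable exactly when the original is.

For each of them take $\Delta=1$ and $K=k$, and decrease $\eta$ if necessary so that $\eta<\delta$. Use a single batch whose probes are the individual columns. It tests that each column consists of digits. For each clause, it also tests that the columns holding the clause's variables consist of digits and satisfy the clause. The batch therefore accepts exactly the encodings of satisfying assignments.

If such an encoding exists, give its shares coefficient 1. This vector is feasible by Lemma III.2(a), and it explains at least $RK/(RK+m_0)\ge1-\eta$.

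If none exists, Lemma III.2(b) places the support of any $h$-sparse $\mathbf x$ inside one certificate row. Feasibility forces $|\mathbf x|\le j$, so (2) gives $\mathrm{OPT}_h<(j+\delta)/k$. The running time follows from (3), after reducing the error probability by repetition. ∎

## IV. BOUNDS FOR NOISELESS SIGNALS

The shares of a solution leave some certificate rows below $j$. To represent $\mathbf y$ exactly, we must fill the deficit with further atoms without knowing the solution. We do this batch by batch, with filler atoms indexed by the possible answers to that batch's probes.

This imposes two limits. The answers of a batch must fit in $N/r$ bits, or $n$ grows and the exponent is lost. There must also be only $o(k)$ batches, or the filler atoms use up the sparsity. Within these limits, some batch must still refute nearly all the weight of any $h$-sparse vector, although its support may have about $h^r$ candidates.

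We proceed in three steps. Polynomial tests ensure that a false candidate fools few batches. Hash tests reduce the number of candidates that matter, for sets of somewhat fewer than $k$ shares. A sampling argument then extends the conclusion to weighted sets of $h$ shares. Both kinds of test use short *advice* that the reduction enumerates, as in distributed PCPs [17].

Set
$$\Delta=\lceil8r/\delta\rceil,\qquad e=d\,2^{B+1}.$$
These numbers, like $A$ and $B$, do not depend on $k$. Thus $\ell=\Theta(k^{1/\Delta})$ and $\log p=\Theta(\ell)$. Set also
$$u=\lceil2^{e+1}\ln(4k)\rceil,\qquad g=u^2,\qquad U=2g^e,$$
$$h_0=\lfloor k^{1-\delta/(2r)}\rfloor,\qquad z=\lceil60h_0/\epsilon\rceil,\qquad q=\lceil2r^2\ell\log p\rceil.$$
Since $U$ is polylogarithmic in $k$, the number of batches
$$s=2(6h_0q+zU)=O(h_0\ell^2)=O(k^{1-\delta/(4r)})$$
is $o(k)$. We use $K=k-js$ positions. Below, "large $k$" refers to a threshold depending only on $j$, $d$ and $\delta$.

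### A. Polynomial Tests

It suffices to decide, for each $\theta\le M$, whether some assignment satisfies exactly $\theta$ clauses. By interpolation, each bit of a digit is a polynomial of degree less than $2^B$ in that digit. The number of satisfied clauses is therefore a polynomial $P(X)$ of degree at most $d2^B$. Let $\Phi$ be
$$(P(X)-\theta)^2+\sum_{\text{entries }x\text{ of }X}\ \prod_{v=0}^{2^B-1}(x-v)^2,$$
multiplied by a constant that clears denominators. It has degree at most $e$ and integer coefficients of size $N^{O(1)}$. Its real zeros are exactly the digit matrices that satisfy $\theta$ clauses.

We test the equation $\Phi(X)=0$ on sums of blocks of $X$, in the spirit of the vector-valued encodings of [18]. Split the columns into $g$ equal groups, $X=(X_1,\dots,X_g)$. Let $\hat X_b=(1,X_b)$ be $X_b$ with a constant coordinate attached. For $\boldsymbol\xi\in\mathbb Q^g$, put $\hat X(\boldsymbol\xi)=\sum_b\xi_b\hat X_b$.

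Split the $L/g$ column indices of a group into $w=\lceil e/\zeta\rceil$ equal intervals. Write each monomial of $\Phi$ as an ordered product of $e$ factors, padding with the constant 1. Its *type* $\chi$ records the group and the interval of each factor, with constants assigned to the first group and the first interval. There are at most $(gw)^e$ types.

The terms of type $\chi$ sum to $F_\chi(\hat X_{b_1},\dots,\hat X_{b_e})$, where $b_1,\dots,b_e$ are the groups of $\chi$ and $F_\chi$ is an integer $e$-linear form. This form reads each argument only in the constant coordinate and one interval. Define an $e$-linear form on $\mathbb Q^g$ by
$$Q^X_\chi(\boldsymbol\xi_1,\dots,\boldsymbol\xi_e)=F_\chi\big(\hat X(\boldsymbol\xi_1),\dots,\hat X(\boldsymbol\xi_e)\big).$$

For a family $Q=(Q_\chi)$ of $e$-linear forms, let $\Sigma(Q)$ be the sum over $\chi$ of the coefficient of $Q_\chi$ indexed by the groups of $\chi$. Then $\Sigma(Q^X)=\Phi(X)$. If $X$ is a digit matrix, the coefficients of $Q^X$ are integers bounded by a fixed polynomial in $N$. The *polynomial advice* is any integer family $Q$ within this bound that has $\Sigma(Q)=0$. There are $N^{O(1)}$ choices.

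**Lemma IV.1.** *There are lists $\Xi_1,\dots,\Xi_k$, each consisting of $u$ tuples from $(\{0,1\}^g)^e$, such that every nonzero $e$-linear form on $\mathbb Q^g$ vanishes throughout $\Xi_\beta$ for fewer than $U$ indices $\beta$.*

*Proof.* Choose all vectors independently and uniformly. A nonzero form is nonzero on a random tuple with probability at least $2^{-e}$. It therefore vanishes on a whole list with probability at most $(1-2^{-e})^u\le(4k)^{-2}$.

Fix $U$ indices and reveal their lists in turn, tracking the space of forms that have vanished so far. Its dimension starts at $g^e=U/2$. While the space is nonzero, each list fails to lower its dimension with conditional probability at most $(4k)^{-2}$. To end nonzero it needs at least $U/2$ failures, which has probability at most $2^U(4k)^{-U}$. A union bound over at most $k^U$ sets of indices gives $2^{-U}<1$. ∎

The lists have constant size and can be found by exhaustive search. The *polynomial tests* of batch $\beta\in[s]$ check that $Q^X_\chi$ and $Q_\chi$ agree, with one test for each type $\chi$ and each tuple in $\Xi_\beta$. Every column of $\sum_b\xi_bX_b$ is the answer to a probe with at most $g$ ones, so a test reads at most $eL/(gw)\le\zeta N$ probes.

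**Corollary IV.1.1.** *For any polynomial advice, a candidate $X$ with $\Phi(X)\ne0$ passes the polynomial tests of fewer than $U$ batches.*

*Proof.* Since $\Sigma(Q^X)\ne\Sigma(Q)$, some form $Q^X_\chi-Q_\chi$ is nonzero. Apply Lemma IV.1 to it. ∎

### B. Hash Tests

Let $V=\lfloor\epsilon N\rfloor$. For $i\in[V]$, independently choose a uniform vector $\mathbf a_i\in\mathbb F_p^L$ and a uniform function $f_i:\mathbb F_p^{r\ell}\to\{0,1\}$. The *hash advice* is a string $\pi\in\{0,1\}^V$. Hash test $i$ checks that
$$f_i(X\mathbf a_i\bmod p)=\pi_i.$$
Each batch receives $\lfloor N/q\rfloor$ hash tests, with indices drawn independently and uniformly from $[V]$. This completes the definition of the batches. The hash tests play the role that evasive sets play in list decoding [19].

**Theorem IV.2.** *Let $k$ be large and suppose that $\Phi$ has no real zero. With probability $1-o(1)$ as $N\to\infty$, the following holds for all advice. For every set $S$ of at most $h_0$ shares, at most $s/2$ batches accept a candidate of $S$.*

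The proof needs two lemmas, which show that the maps $X\mapsto X\mathbf a_i$ are nearly injective on every small set. For a set $Y$ of $r\ell\times L$ matrices over $\mathbb F_p$, let $\rho(Y)$ be the dimension of the span of all rows of all differences $X-X'$ with $X,X'\in Y$. Define $\kappa_i(Y)$ in the same way, using only the pairs with $X\mathbf a_i=X'\mathbf a_i$.

**Lemma IV.3.** *Let $k$ be large and put $\tau=6L/V=O(1/\ell)$. With probability $1-o(1)$, every $Y$ with $2\le|Y|\le z$ satisfies $\mathbb E_i\,\kappa_i(Y)\le\tau\rho(Y)$, where $i$ is uniform in $[V]$.*

*Proof.* Fix $Y$ and let $\rho=\rho(Y)\ge1$. The differences have at most $z^2r\ell$ rows, and $z^2r\ell\le\sqrt p/2$ for large $k$. If $\kappa_i\ge t$, then some $t$ independent rows among them are orthogonal to $\mathbf a_i$. Hence $\Pr[\kappa_i\ge t]\le(z^2r\ell/p)^t$, and the expectation of $p^{\kappa_i/2}$ is at most 2. By independence and Markov's inequality,
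$$\Pr\Big[\sum_i\kappa_i\ge6\rho L\Big]\le2^Vp^{-3\rho L}\le p^{-2\rho L}.$$

Both $\rho$ and $\kappa_i$ are invariant under translation of $Y$. Up to translation there are $O(p^{\rho L})$ sets $Y$ with $\rho(Y)=\rho$: we choose a basis of the span, and then a bounded number of coordinates in that basis. A union bound finishes the proof. ∎

The next lemma passes from dimensions to cardinalities. A principle of this kind is obtained from Brascamp–Lieb inequalities in [20]. We prove the weak form we need directly.

**Lemma IV.4.** *If $k$ is large and the conclusion of Lemma IV.3 holds, then every set $Z$ of $z$ matrices satisfies*
$$\mathbb E_i\,|\{X\mathbf a_i:X\in Z\}|\ge\tfrac{15}{16}z.$$

*Proof.* Among the subsets $Y\subseteq Z$ with $|Y|\ge2$, choose one that maximizes
$$\lambda=\frac{\mathbb E_i\,H(X\mid X\mathbf a_i)}{\log|Y|},$$
where $X$ is uniform on $Y$. We have $\lambda\le1$, and we may assume $\lambda>0$.

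Let $\mathcal P$ be a partition of $Y$, regarded as the random part containing $X$. Maximality, applied within each part, gives $\mathbb E_iH(X\mid\mathcal P,X\mathbf a_i)\le\lambda H(X\mid\mathcal P)$. The chain rule then gives
$$\mathbb E_i\,H(\mathcal P\mid X\mathbf a_i)\ge\lambda H(X)-\lambda H(X\mid\mathcal P)=\lambda H(\mathcal P).$$
Form $\mathcal P'$ by repeatedly merging parts that contain matrices with the same value of $X\mathbf a_i$. Then $\mathcal P'$ is a function of $\mathcal P$ and also a function of $X\mathbf a_i$. Its entropy is at most their mutual information, so $\mathbb E_iH(\mathcal P')\le(1-\lambda)H(\mathcal P)$.

Start from the partition into singletons, and merge using $T=\lceil\lambda^{-1}\ln(2z^2)\rceil$ independent uniform indices $i_1,\dots,i_T$. The expected final entropy is at most $1/(2z)$, while a partition with two or more parts has entropy at least $1/z$. So with probability at least $1/2$ a single part remains.

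In that event every difference in $Y$ is a sum of differences of colliding pairs, so $\rho(Y)\le\sum_t\kappa_{i_t}(Y)$. Taking expectations gives $\rho(Y)/2\le T\tau\rho(Y)$. Therefore $\lambda\le4\tau\ln(2z^2)$.

Now let $X$ be uniform on $Z$. For large $k$,
$$\mathbb E_iH(X\mid X\mathbf a_i)\le\lambda\log z=O(\ell^{-1}\log^2k)\le\tfrac1{16}.$$
The number of values taken by $X\mathbf a_i$ is at least $z\,2^{-H(X\mid X\mathbf a_i)}\ge z\,(1-H(X\mid X\mathbf a_i))$. Averaging over $i$ proves the lemma. ∎

*Proof of Theorem IV.2.* Fix vectors $\mathbf a_i$ for which the conclusion of Lemma IV.3 holds. By (1), there are at most $4^{h_0N}$ pairs $(S,\pi)$ for large $N$. Call a candidate *heavy* if it passes at least $3V/4$ of the $V$ hash tests, and *light* otherwise.

We first bound the number of heavy candidates. Fix $(S,\pi)$ and a set $Z$ of $z$ candidates of $S$. They are distinct modulo $p$, so by Lemma IV.4 there are at least $\frac{15}{16}zV$ distinct pairs $(i,X\mathbf a_i)$ with $X\in Z$. Over the choice of the $f_i$, each pair fails its test independently with probability $1/2$.

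If all of $Z$ is heavy, at most $zV/4$ pairs fail, which is a fraction at most $4/15$. By Hoeffding's inequality this has probability at most $\exp(-zV/10)\le\exp(-3h_0N)$. Each $S$ gives a bounded number of sets $Z$. Hence, with probability $1-o(1)$, every pair $(S,\pi)$ has fewer than $z$ heavy candidates. By Corollary IV.1.1, at most $zU$ batches accept one of them, whatever the polynomial advice.

Next fix the $f_i$ and consider the random indices given to the batches. For fixed $(S,\pi)$, the probability that some light candidate passes all the hash tests of a given batch is at most $h_0^r(3/4)^{\lfloor N/q\rfloor}$. These events are independent for different batches. The probability that at least $6h_0q$ of them occur is at most
$$2^s\Big(h_0^r(3/4)^{\lfloor N/q\rfloor}\Big)^{6h_0q}=O\big((3/4)^{6h_0N}\big).$$
Since $(3/4)^6<1/4$, a union bound over $(S,\pi)$ applies. In total, at most $zU+6h_0q=s/2$ batches accept a candidate of $S$. ∎

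### C. A Combinatorial Bound

Theorem IV.2 handles $h_0<k$ shares, but a reconstruction may use $h\ge k$. We close this gap with a weighted version of the sampling argument that Katz and Trevisan [21] used for locally decodable codes.

**Lemma IV.5.** *Let $\mu$ be a probability distribution on a set of at most $h$ vertices. Consider an $r$-uniform hypergraph on this set whose vertex covers all have $\mu$-weight at least $\gamma>0$. Let $0<\psi\le h$, and put each vertex $v$ into $S$ independently with probability $p_v=\min\{1,\psi(\mu(v)+1/h)\}$. Then*
$$\Pr[S\text{ contains no edge}]\le\frac{r^2h^{r-1}}{\gamma^2\psi^r}.$$

*Proof.* Choose edge weights $\phi_E\ge0$ of maximum total $F$, subject to $\sum_{E\ni v}\phi_E\le\mu(v)$ for all $v$. The vertices with tight constraints form a cover of weight at most $rF$, so $F\ge\gamma/r$.

Write $p_E=\prod_{v\in E}p_v$. The random variable $\sum_{E\subseteq S}\phi_E/p_E$ has mean $F$ and variance
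$$\sum_{E,E'}\phi_E\phi_{E'}\big(1/p_{E\cap E'}-1\big).$$
A term vanishes unless $E\cap E'$ contains a vertex $v$ with $p_v<1$. In that case $1/p_{E\cap E'}\le(h/\psi)^{r-1}/p_v$, because every sampling probability is at least $\psi/h$. The variance is thus at most
$$(h/\psi)^{r-1}\sum_{v:\,p_v<1}\frac{\mu(v)^2}{p_v}\le\frac{h^{r-1}}{\psi^r}.$$
Chebyshev's inequality gives the result. ∎

### D. Proof Of Theorem II.2

Make the random choices of Section IV-B. For each choice of advice $(Q,\pi)$, form the dictionary of Section III-B from the $s$ batches, with $\eta=\delta/4$.

*Filler atoms.* Consider the answers of a digit matrix to all the probes of one batch. The polynomial tests use at most $euL/g$ probes, each with an answer in $\{0,\dots,g2^B-1\}^{r\ell}$. For large $k$ these take at most
$$N\,eu(1+\log g)/g\le N/(2r)$$
bits. The hash probes take at most $(N/q)\,r\ell\log p\le N/(2r)$ bits. There are therefore at most $2^{N/r}$ answer arrays $\sigma$ with entries in these ranges.

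Applying $G_t$ to the answers in $\sigma$ gives answers at position $t$. For a certificate $C=(\mathcal T,\Lambda)$ of the batch, let $n_C(\sigma)$ be the number of positions $t\in[K]$ whose resulting label lies in $\Lambda$.

For each batch $\beta$, array $\sigma$ and $i\in[j]$, add an atom $(\beta,\sigma,i)$. It has entry 1 in the row of a certificate $C$ of batch $\beta$ when $n_C(\sigma)<i$. All its other entries are 0. With these atoms, we still have $n=O(2^{(1+\epsilon)N/r})$.

*The case in which $\Phi$ has a zero $X$.* Take the advice $Q=Q^X$ and $\pi_i=f_i(X\mathbf a_i\bmod p)$. Every batch accepts $X$. Select the $K$ shares of $X$. For each batch $\beta$, also select the $j$ atoms $(\beta,\sigma_\beta,i)$, where $\sigma_\beta$ is the answer array of $X$. This is $K+js=k$ atoms in all.

Every window row sums to $j$. In the row of a certificate $C$ of batch $\beta$, the shares contribute $n_C(\sigma_\beta)$, which is at most $j$ by Lemma III.2(a). The filler atoms contribute $j-n_C(\sigma_\beta)$. The selected atoms therefore sum to exactly $\mathbf y$.

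*The case in which $\Phi$ has no zero.* Assume the conclusion of Theorem IV.2, and fix any advice. Let $\mathbf x$ be feasible with $\|\mathbf x\|_0\le h$, and put $\gamma=\delta/(4r)$. We claim that $(1-\gamma)|\mathbf x|\le j$.

We may assume $|\mathbf x|>0$. Normalize the coefficients of $\mathbf x$ on shares to a probability distribution $\mu$. Each batch defines an $r$-uniform hypergraph on the support of $\mu$. Its edges are the sets of $r$ shares, at distinct positions, whose candidate the batch accepts.

Suppose that in every one of these hypergraphs all vertex covers have weight at least $\gamma$. Sample $S$ as in Lemma IV.5, with $\psi=h_0/16$. Then $\mathbb E|S|\le h_0/8$, so $|S|>h_0$ with probability at most $1/8$.

We have $h^{r-1}\le k^{r-\delta}$ and $\psi^r=\Omega(k^{r-\delta/2})$. So for large $k$, each hypergraph has no edge inside $S$ with probability at most $1/8$. By Markov's inequality, this happens for half or more of the batches with probability at most $1/4$. Consequently some $S$ with $|S|\le h_0$ has a candidate accepted in each of more than $s/2$ batches. This contradicts Theorem IV.2.

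Hence some batch has a vertex cover of weight less than $\gamma$. That batch accepts no candidate of the remaining shares, so by Lemma III.2(b) one certificate row contains them all. Feasibility in this row proves the claim. Since $K=(1-o(1))k$, inequality (2) now gives, for large $k$,
$$\mathrm{val}(\mathbf x)\le\frac{j/(1-\gamma)+\delta/4}{K}\le\frac{j+3\delta/4}{K}<\frac{j+\delta}{k}.$$

*Running time.* For each $\theta$ and each of the $2^{\epsilon N}N^{O(1)}$ choices of advice, run the assumed algorithm $O(N)$ times with a time limit and take the majority. Declare $\theta$ attainable if some dictionary is reported to represent $\mathbf y$ exactly. By the two cases above, all answers are correct with probability $1-o(1)$. Here we use that the random events in the proof of Theorem IV.2 do not depend on $\theta$.

By (3), the total time is
$$2^{(\alpha/r+3\epsilon)N}N^{O(1)}=O(2^{(\alpha+\delta)N/r}).$$
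Only $\zeta$ and $w$ depend on $c$, and none of the requirements on $k$ involves them. Thus $k_0$ depends only on $j$, $d$ and $\delta$. ∎

### E. Possible Pitfalls

These are worst-case bounds. They do not prevent pruning from working well on a particular spectral library, and the threshold $k_0$ produced by the proof is very large. Some threshold is necessary under Hypothesis 1: a sum of $k$ columns can be found by meeting in the middle in about $n^{\lceil k/2\rceil}$ steps, so the exponent $j+1$ in Theorem II.2 requires $k>2j$.

The constraint $D\mathbf x\le\mathbf y$ is essential to the argument, but it need not be imposed exactly. If an algorithm is allowed $D\mathbf x\le(1+t)\mathbf y$, dividing its output by $1+t$ restores feasibility. The bounds then hold with $(1+t)(j+\delta)/k$ as the threshold for $\|D\mathbf x\|_1/\|\mathbf y\|_1$. Our signals are constant, so this also covers an additive tolerance of the kind used in [1].

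## V. CONCLUSIONS

Nonnegativity guarantees that enumeration to depth $j$ explains a fraction $j/k$ of a $k$-component mixture. Under Hypothesis 1, as $k$ grows, no method with a smaller exponent than the next depth can guarantee appreciably more, even for a noiseless signal. Under Hypothesis 2 the same is true for every $k>j$ once an arbitrarily small residual is allowed.

Two questions remain. Our noiseless bound permits fewer than $k^{1+1/j}$ output atoms, a limit that comes from Lemma IV.5, and we do not know whether it can be raised to an arbitrary function of $k$. We also do not know whether $\mathrm{FPT}\ne\mathrm W[1]$ alone prevents fixed-parameter algorithms from explaining a fraction $\omega(1/k)$.
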